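\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}\newcommand{\mI}{\mathbf I}\newcommand{\mJ}{\mathbf J}
\newcommand{\mK}{\mathbf K}\newcommand{\mM}{\mathbf M}\newcommand{\mU}{\mathbf U}
\newcommand{\mX}{\mathbf X}\newcommand{\mZ}{\mathbf Z}\newcommand{\mS}{\bm\Sigma}
\newcommand{\va}{\mathbf a}\newcommand{\vc}{\mathbf c}\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}\newcommand{\vg}{\mathbf g}\newcommand{\vh}{\mathbf h}
\newcommand{\vr}{\mathbf r}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
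\newcommand{\vz}{\mathbf z}
\newcommand{\Jac}{\mathcal J}
\newcommand{\ball}{\mathcal B}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_2}
\newcommand{\fn}[1]{\lVert #1\rVert_F}
\newcommand{\hn}[1]{\lVert #1\rVert_{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Compressive sensing with un-trained neural networks:\\
A short proof via a decreasing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized convolutional generator can produce any signal. Yet when it is fitted to a few random measurements of a smooth signal, it returns a good approximation of that signal, without training data or early stopping. Heckel and Soltanolkotabi proved this for two-layer generators by coupling gradient descent to the trajectory of a linearized model. We give a short, self-contained proof that needs no second trajectory. The error, measured in a smoothness norm, plus the norm of the residual never increases. The final error is therefore a smooth vector in the null space of the measurement matrix, and all such vectors are small. The argument yields the full theorem, removes its additive error term, and requires fewer channels.
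\end{abstract}

\section{Introduction}

A convolutional network can serve as an image prior without ever having been trained. Ulyanov et al.~\cite{UVL18} discovered this by fitting a randomly initialized network to one corrupted image, and Heckel and Hand~\cite{HH19} showed that a plain generator with fixed filters, the deep decoder, is enough. In denoising, the fit of a large network has to be stopped early. In compressive sensing it can be run to the end.

Heckel and Soltanolkotabi~\cite{HS20a} explained the latter observation with a recovery guarantee for the limit of gradient descent. The purpose of this paper is to prove their guarantee by a simpler argument.

\subsection{Compressive sensing with un-trained networks}

A fixed signal $\vx^\ast\in\R^n$ is observed through $\vy=\mA\vx^\ast$, where $\mA\in\R^{m\times n}$, $m\le n$, has iid $\mathcal N(0,1/m)$ entries. Given a generator $G$ with weights $\mC$, one draws $\mC_0$ at random and iterates
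\begin{equation}\label{eq:gd}
\mC_{t+1}=\mC_t-\eta\nabla\mathcal L(\mC_t),
\qquad
\mathcal L(\mC)=\tfrac12\tn{\mA G(\mC)-\vy}^2 .
\end{equation}
The main theorem of~\cite{HS20a}, Theorem~2 there, concerns a two-layer generator with convolution kernel $\vu\in\R^n$ and $k\ge C_{\vu}m/\xi^8$ channels, where $\xi\le1$. It states that, with high probability,
\begin{equation}\label{eq:HS}
\tn{G(\mC_\infty)-\vx^\ast}^2
\le
c\Big(\sum_{i=1}^n\frac{\ip{\vw_i}{\vx^\ast}^2}{\sigma_i^2}\Big)\sum_{i>2m/3}\sigma_i^2
+\xi^2\tn{\vx^\ast}^2 .
\end{equation}
Here $c$ is a numerical constant, the $\vw_i$ form the trigonometric basis, and the weights $\sigma_i$ are determined by $\vu$. The first term is small if the weights decay quickly and $\vx^\ast$ is concentrated on low frequencies.

\subsection{Contributions}

The proof in~\cite{HS20a} constructs a reference Jacobian and runs gradient descent on the resulting linear model. An induction then tracks the residual, the gap between the two residuals, the gap between the two weight vectors, and the distance from initialization. The linear model is analyzed with bounds from randomized low-rank approximation, and the result is transferred back to the network. Five lemmas are imported from earlier papers along the way.

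We never identify the limit of gradient descent, not even approximately. Let $\ve_t=G(\mC_t)-\vx^\ast$ be the error, and define the smoothness norm and the tail weight by
\begin{equation}\label{eq:norm}
\hn{\vx}^2=\sum_{i=1}^n\frac{\ip{\vw_i}{\vx}^2}{\sigma_i^2},
\qquad
\tau=\sum_{i>2m/3}\sigma_i^2 .
\end{equation}
\begin{itemize}
\item We show that the potential $\hn{\ve_t}+\tn{\mA\ve_t}$ never increases and that $\mA\ve_t\to0$. This takes an induction on a single inequality. The potential starts at $O(\hn{\vx^\ast})$, and every $\vh$ in the null space of $\mA$ has $\tn{\vh}=O(\sqrt\tau\,\hn{\vh})$. Taking $\vh=\ve_\infty$ proves~\eqref{eq:HS}.
\item The same argument gives more than~\eqref{eq:HS}. The term $\xi^2\tn{\vx^\ast}^2$, which is the cost of comparing with a linear model, does not arise. The number of channels drops from order $\kappa^{26}m/\xi^8$ to order $\kappa^8m/\xi^2$, where $\kappa$ is the condition number defined in Section~\ref{sec:gen}.
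\item Everything specific to the problem is proved here. The only outside inputs are standard tail inequalities, which we state where they are used.
\end{itemize}

Section~\ref{sec:gen} introduces the generator, Section~\ref{sec:lin} shows the idea for a linear generator, and Section~\ref{sec:main} states the main result. Earlier work and an outline of the argument follow in Sections~\ref{sec:lit} and~\ref{sec:sketch}. The appendix contains the complete proofs.

\section{Convolutional generators}\label{sec:gen}

Fix $\mU\in\R^{n\times n}$ with rows $\vu_1,\dots,\vu_n$, and a vector $\vv\in\{\pm1/\sqrt k\}^k$ whose entries sum to zero. The generator maps $\mC=[\vc_1,\dots,\vc_k]\in\R^{n\times k}$ to
\[
G(\mC)=\relu(\mU\mC)\vv=\sum_{j=1}^kv_j\relu(\mU\vc_j).
\]
It is convolutional if $\mU$ is the circulant matrix of a kernel $\vu$, but the proofs apply to any $\mU$. In~\eqref{eq:gd}, $\relu'(0)$ may be assigned any value in $[0,1]$.

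Increments of $G$ have an exact linear description. For $\mD=[\vd_1,\dots,\vd_k]\in\R^{n\times k}$ put
\[
\mM(\mD)=[\,v_1\diag(\vd_1)\mU,\ \dots,\ v_k\diag(\vd_k)\mU\,]\in\R^{n\times nk}.
\]
This matrix is linear in $\mD$. Since $\tn{\mM(\mD)^T\va}^2\le\frac{\op{\mU}^2}{k}\sum_{i,j}D_{ij}^2a_i^2$, its operator norm satisfies
\begin{equation}\label{eq:M}
\op{\mM(\mD)}^2\le\op{\mU}^2\max_i\frac1k\sum_{j=1}^kD_{ij}^2 .
\end{equation}
Let the $(i,j)$ entry of $\mD(\mC,\mC')\in[0,1]^{n\times k}$ be the difference quotient of $\relu$ between $(\mU\mC)_{ij}$ and $(\mU\mC')_{ij}$, or $\relu'((\mU\mC)_{ij})$ if the two coincide. With $\Jac(\mC,\mC')=\mM(\mD(\mC,\mC'))$ we have
\begin{equation}\label{eq:secant}
G(\mC')-G(\mC)=\Jac(\mC,\mC')\vect(\mC'-\mC),
\qquad
\op{\Jac(\mC,\mC')}\le\op{\mU},
\end{equation}
and $\Jac(\mC,\mC)$ is the Jacobian of $G$ at $\mC$.

Let $\mZ=[\vz_1,\dots,\vz_k]\in\R^{n\times k}$ have iid standard Gaussian entries. The $\vw_i$ and $\sigma_i^2$ in~\eqref{eq:norm} are orthonormal eigenvectors and the eigenvalues, listed in any fixed order, of
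\[
\mS=\E\big[\Jac(\mZ,\mZ)\Jac(\mZ,\mZ)^T\big]
=\E\big[\diag(\vd)\mU\mU^T\diag(\vd)\big],
\qquad \vd=\relu'(\mU\vz_1).
\]
As in~\cite{HS20a}, all $\sigma_i$ are taken to be positive. Then no row of $\mU$ is zero, $\hn{\vx}=\tn{\mS^{-1/2}\vx}$, and, because $\op{\mS}\le\op{\mU}^2$,
\[
\kappa=\op{\mU}^2/\min_i\sigma_i^2\ \ge1 .
\]

Two half-spaces through the origin whose normals form an angle $\alpha$ have an intersection of Gaussian measure $(\pi-\alpha)/(2\pi)$. For circulant $\mU$ this gives $\Sigma_{ab}=\tn{\vu}^2\,\varphi(\ip{\vu_a}{\vu_b}/\tn{\vu}^2)$ with $\varphi(z)=\frac z2(1-\frac1\pi\arccos z)$. Hence $\mS$ is a symmetric circulant matrix. The trigonometric basis diagonalizes it, and the $\sigma_i^2$ are the discrete Fourier transform of its first row. These are the basis and the weights in~\eqref{eq:HS}.

\section{Signal recovery with linear generators}\label{sec:lin}

Replace $G$ for a moment by $\vc\mapsto\mJ\vc$, where $\mJ\mJ^T=\mS$, and start gradient descent at zero. The error then evolves as $\ve_{t+1}=(\mI-\eta\mS\mA^T\mA)\ve_t$. If $\eta\op{\mA}^2\op{\mS}\le1$, this update does not increase the smoothness norm:
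\begin{equation}\label{eq:nonexp}
\hn{(\mI-\eta\mS\mA^T\mA)\vh}
=\tn{(\mI-\eta\mS^{1/2}\mA^T\mA\mS^{1/2})\mS^{-1/2}\vh}
\le\hn{\vh}
\quad\text{for all }\vh,
\end{equation}
because the symmetric matrix in the middle has its eigenvalues in $[0,1]$. So the limit satisfies $\hn{\ve_\infty}\le\hn{\vx^\ast}$, and it fits the measurements, $\mA\ve_\infty=0$. These two properties suffice for recovery.

\begin{theorem}\label{thm:null}
With probability at least $1-2e^{-2m}$, every $\vh\in\R^n$ with $\mA\vh=0$ satisfies
\[
\tn{\vh}^2\le c_0\,\tau\,\hn{\vh}^2 ,
\]
where $c_0$ is a numerical constant.
\end{theorem}

This is a variant of a bound of Hinrichs et al.~\cite{HKNPU21}, and we prove it by their method in Appendix~\ref{app:null}. It holds for any fixed positive definite $\mS$. The choice $\vh=\ve_\infty$ gives the guarantee for linear generators in~\cite[Thm.~1]{HS20a}.

\section{Main results for convolutional generators}\label{sec:main}

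The non-linear generator obeys the same bound, up to a constant factor.

\begin{theorem}\label{thm:main}
Let $1\le m\le n$, $\delta\in(0,1)$, and $0<\xi\le1/\sqrt{2\log(2n/\delta)}$. Put $\theta=1/41$ if $m\le n/2$ and $\theta=\delta/(6n)$ otherwise, and suppose that
\begin{equation}\label{eq:width}
k\ge\frac{2^{31}}{\theta^{6}}\,\frac{\kappa^8m}{\xi^2}.
\end{equation}
Let $\mC_0=\omega\mZ$, where $\mZ$ is independent of $\mA$ and $\omega=\frac{\xi\tn{\vy}}{2\sqrt n\op{\mU}}$. With probability at least $1-\delta-5e^{-2m}$, for every step size $0<\eta\le(\op{\mA}\op{\mU})^{-2}$ the iterates~\eqref{eq:gd} converge, and their limit satisfies
\begin{equation}\label{eq:main}
\tn{G(\mC_\infty)-\vx^\ast}^2
\le
c\Big(\sum_{i=1}^n\frac{\ip{\vw_i}{\vx^\ast}^2}{\sigma_i^2}\Big)\sum_{i>2m/3}\sigma_i^2 ,
\end{equation}
where $c$ is a numerical constant.
\end{theorem}

\subsection{Recovering the original statements}

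The guarantee of~\cite{HS20a} comes in two forms, and Theorem~\ref{thm:main} implies both.

\paragraph{The explicit form:} Theorem~3 of~\cite{HS20a} allows any $\mU$ and has the same $\omega$ and the same range of $\xi$ as above.\footnote{Its conclusion is printed for all iterations and with unsquared Euclidean norms. Its proof treats the limit, and it is used to deduce~\eqref{eq:HS}, so we read its conclusion as~\eqref{eq:HS}.} It assumes $m\le n/9$, $\eta\le m/(4n\op{\mU}^2)$, and that $k$ exceeds a numerical multiple of $\kappa^{26}m/\xi^8$. The last condition implies~\eqref{eq:width}, since $\theta=1/41$ and $\xi\le1\le\kappa$. The standard bound $\PR[\sqrt m\op{\mA}>\sqrt n+\sqrt m+t]\le e^{-t^2/2}$ (see~\cite[Thm.~5.32 and Prop.~5.34]{Ver12}) with $t=2\sqrt m$ shows that $\op{\mA}\le2\sqrt{n/m}$ except with probability $e^{-2m}$. In that case the step size is admissible. The total failure probability is at most $\delta+6e^{-2m}\le\delta+2e^{-m/2}$, which is below the value $\delta+2e^{-m/2}+ne^{-k^2}$ allowed there.

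\paragraph{The convolutional form:} Theorem~2 of~\cite{HS20a} takes $\mU$ circulant, any $\xi\le1$, a sufficiently small step size, and $\omega$ proportional to $\tn{\vy}/\sqrt n$. Apply Theorem~\ref{thm:main} with $\delta=1/n$, say, and with $\xi/\sqrt{2\log(2n/\delta)}$ in place of $\xi$. Then~\eqref{eq:width} follows from $k\ge C_{\vu}m/\xi^8$, where $C_{\vu}$ depends only on the kernel $\vu\in\R^n$, through $\kappa$ and its length. This covers every $m\le n$, including the range $m>n/9$ that the explicit form leaves out.

\section{Related literature}\label{sec:lit}

The closest work is~\cite{HS20a}, and we know of no other proof of~\eqref{eq:HS}. The role of $\mS$ and of its trigonometric eigenvectors was identified by the same authors in their study of denoising~\cite{HS20b}. Jahn and Jin~\cite{JJ24} analyze early stopping for the same generator, again by coupling it to a linear model. Buskulic et al.~\cite{BFQ23} give convergence and recovery guarantees for un-trained networks with smooth activations.

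Several of our ingredients are known. The matrix $\mS$ is a neural tangent kernel~\cite{JGH18}. Following the network's output under a nearly constant kernel, and controlling that kernel by counting pre-activations near zero, is the method of Du et al.~\cite{DZPS19}. Our Lemma~\ref{lem:kernel} is a version of it, and takes the place of the concentration and perturbation lemmas of~\cite{HS20b}. Paying for each step with the decrease of the residual norm, as in~\eqref{eq:pay}, is a {\L}ojasiewicz-type argument that we take from Oymak and Soltanolkotabi~\cite{OS19}. Theorem~\ref{thm:null} follows~\cite[Prop.~10]{HKNPU21}, and is dual to the range-finding bounds of Halko et al.~\cite{HMT11} that are used in~\cite{HS20a}. That a random initial output contributes to the final error is discussed in~\cite{ZXLM19,CLL24}.

Finally, \eqref{eq:nonexp} is the classical monotonicity of the error in the Landweber iteration; see~\cite{HNS95} for a non-linear version. What we add is the potential, which makes the null space bound apply directly to the network, and the estimate of the initial output in the smoothness norm (Lemma~\ref{lem:init}).

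\section{Proof sketch}\label{sec:sketch}

Normalize $\op{\mU}=1$, and write $\vr_t=\mA\ve_t$ and $\vg_t=\mA^T\vr_t$. By~\eqref{eq:secant}, the error obeys an exact recursion
\[
\ve_{t+1}=(\mI-\eta\mS\mA^T\mA)\ve_t-\eta(\mK_t-\mS)\vg_t ,
\]
with a matrix $\mK_t$ that is close to $\mS$ as long as no channel has moved far. While this is so, $\eta\tn{\vg_t}$ is at most a fixed multiple of $\tn{\vr_t}-\tn{\vr_{t+1}}$.

That inequality is used twice. Summed over $t$, it shows that each channel moves by $O(1/\sqrt k)$ in total, so $\mK_t$ stays close to $\mS$. For a single $t$, it shows that the last term of the recursion adds no more to $\hn{\ve_t}$ than the step removes from $\tn{\vr_t}$. The first term adds nothing, by~\eqref{eq:nonexp}. Hence
\[
\hn{\ve_\infty}\le\hn{\ve_0}+\tn{\vr_0}\le40\hn{\vx^\ast},
\]
where the second inequality comes from the random initialization. Theorem~\ref{thm:null} then gives~\eqref{eq:main}.

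\begin{thebibliography}{HKNPU21}\small

\bibitem[BFQ23]{BFQ23} N.~Buskulic, J.~Fadili, and Y.~Qu\'eau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128, 2023.

\bibitem[CD05]{CD05} Z.~Chen and J.~J. Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 2005.

\bibitem[CLL24]{CLL24} G.~Chen, Y.~Li, and Q.~Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.

\bibitem[DZPS19]{DZPS19} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem[HH19]{HH19} R.~Heckel and P.~Hand. Deep decoder: Concise image representations from untrained non-convolutional networks. \emph{ICLR}, 2019.

\bibitem[HKNPU21]{HKNPU21} A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno, and M.~Ullrich. Random sections of ellipsoids and the power of random information. \emph{Trans. Amer. Math. Soc.} 374, 2021. Numbering as in arXiv:1901.06639.

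\bibitem[HMT11]{HMT11} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review} 53, 2011.

\bibitem[HNS95]{HNS95} M.~Hanke, A.~Neubauer, and O.~Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 1995.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[HS20a]{HS20a} R.~Heckel and M.~Soltanolkotabi. Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation. arXiv:2005.03991, 2020.

\bibitem[HS20b]{HS20b} R.~Heckel and M.~Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. \emph{ICLR}, 2020.

\bibitem[JGH18]{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

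\bibitem[JJ24]{JJ24} T.~Jahn and B.~Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610, 2024.

\bibitem[OS19]{OS19} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem[UVL18]{UVL18} D.~Ulyanov, A.~Vedaldi, and V.~Lempitsky. Deep image prior. \emph{CVPR}, 2018.

\bibitem[Ver12]{Ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.

\bibitem[ZXLM19]{ZXLM19} Y.~Zhang, Z.-Q.~J. Xu, T.~Luo, and Z.~Ma. A type of generalization error induced by initialization in deep neural networks. arXiv:1905.07777, 2019.

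\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:null}}\label{app:null}

We use two standard facts about Gaussian matrices.
\begin{enumerate}
\item[(F1)] For a fixed matrix or vector $\mB$, $\ \PR[\fn{\mA\mB}>3\fn{\mB}]\le e^{-2m}$.

This is Gaussian concentration~\cite[Prop.~5.34]{Ver12}: $\fn{\mA\mB}$ has mean at most $\fn{\mB}$ and is a $(\fn{\mB}/\sqrt m)$-Lipschitz function of $\sqrt m\mA$.

\item[(F2)] Let $1\le p\le q$, $d=q-p+1$, and $0<t\le1$. The smallest of the $p$ singular values of a $p\times q$ or $q\times p$ standard Gaussian matrix is at least $td/(e\sqrt q)$, except with probability at most $t^d$.

For $p\ge2$ this follows from $\PR[s_{\min}\le a]\le(a\sqrt q)^d/d!$, see~\cite[proof of Lem.~4.1]{CD05}, and $d!\ge(d/e)^d$. For $p=1$ it follows from the Chernoff bound $\PR[\chi_q^2\le a^2q]\le(a\sqrt e)^q$.
\end{enumerate}

Let $p=\lfloor2m/3\rfloor$, and let $\mB$ have the columns $\sigma_i\vw_i$, $i>p$, so that $\fn{\mB}^2=\tau$. Any $\vh$ can be written as
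\[
\vh=\vh_1+\mB\va,
\qquad
\vh_1\in\operatorname{span}(\vw_1,\dots,\vw_p),
\qquad
\tn{\va}\le\hn{\vh}.
\]
By (F1), $\fn{\mA\mB}\le3\sqrt\tau$. By (F2) for the standard Gaussian matrix $\sqrt m\mA[\vw_1,\dots,\vw_p]$, with $t=e^{-6}$ and $d>m/3$, we have $\tn{\vh_1}\le3e^7\tn{\mA\vh_1}$ for all $\vh_1$ in the span (trivially so if $p=0$). Each of the two statements fails with probability at most $e^{-2m}$. If $\mA\vh=0$, then $\mA\vh_1=-\mA\mB\va$, and therefore
\[
\tn{\vh}\le3e^7\tn{\mA\mB\va}+\tn{\mB\va}\le(9e^7+1)\sqrt\tau\,\hn{\vh}.
\]
This proves the theorem with $c_0=(9e^7+1)^2$. \qed

\section{The dynamics of gradient descent}\label{app:dyn}

From here on we assume $\op{\mU}=1$. This loses nothing: for $b=\op{\mU}$, replacing $(\mU,\mC_t,\omega,\eta)$ by $(\mU/b,\,b\mC_t,\,b\omega,\,b^2\eta)$ preserves the iteration, the outputs $G(\mC_t)$, the hypotheses of Theorem~\ref{thm:main}, and both sides of~\eqref{eq:main}. Now $\kappa^{-1}\mI\preceq\mS\preceq\mI$, so that
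\begin{equation}\label{eq:compare}
\tn{\vx}\le\hn{\vx}\le\sqrt\kappa\,\tn{\vx}.
\end{equation}
This section is deterministic. Let $\ball_R$ be the set of matrices $\mC$ each of whose columns is within distance $R$ of the corresponding column of $\mC_0$.

\begin{assumption}[Stable kernel]\label{ass}
For all $\mC,\mC'\in\ball_R$, $\ \op{\Jac(\mC,\mC')\Jac(\mC,\mC)^T-\mS}\le\epsilon$.
\end{assumption}

Recall that $\ve_t=G(\mC_t)-\vx^\ast$, $\vr_t=\mA\ve_t$, and $\vg_t=\mA^T\vr_t$.

\begin{theorem}[Decreasing potential]\label{thm:dyn}
Suppose that all $m$ singular values of $\mA$ are at least $s>0$, that $0<\eta\le\op{\mA}^{-2}$, and that Assumption~\ref{ass} holds with
\[
\epsilon\le\frac{\min(1,s)}{6\kappa^{3/2}}
\qquad\text{and}\qquad
R\ge\frac{4\kappa\tn{\vr_0}}{s\sqrt k}.
\]
Then $\hn{\ve_t}+\tn{\vr_t}$ is non-increasing, and $\mC_t$ converges to a limit with $\mA G(\mC_\infty)=\vy$.
\end{theorem}

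\subsection{Proof of Theorem~\ref{thm:dyn} (decreasing potential)}

Put $\mJ_t=\Jac(\mC_t,\mC_t)$ and $\mK_t=\Jac(\mC_t,\mC_{t+1})\mJ_t^T$. A gradient step is $\vect(\mC_{t+1}-\mC_t)=-\eta\mJ_t^T\vg_t$. It moves each column by at most $\eta\tn{\vg_t}/\sqrt k$, and by~\eqref{eq:secant} it gives $\ve_{t+1}=\ve_t-\eta\mK_t\vg_t$. Steps I and II prove by induction on $t\ge0$ that
\begin{equation}\label{eq:pay}
\eta\tn{\vg_t}\le\frac{4\kappa}{s}\big(\tn{\vr_t}-\tn{\vr_{t+1}}\big).
\end{equation}

\paragraph{Step I: The iterates stay in $\ball_R$.}
Assume~\eqref{eq:pay} for all indices below $t$. The bound on the step size gives $\eta\tn{\vg_t}\le\tn{\vr_t}/\op{\mA}\le\frac{4\kappa}{s}\tn{\vr_t}$. Adding the earlier inequalities to this one, we get
\begin{equation}\label{eq:length}
\sum_{i=0}^t\eta\tn{\vg_i}\le\frac{4\kappa}{s}\tn{\vr_0}\le R\sqrt k .
\end{equation}
Thus $\mC_t,\mC_{t+1}\in\ball_R$, and both $\mK_t$ and $\mJ_t\mJ_t^T$ are within $\epsilon$ of $\mS$.

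\paragraph{Step II: The residual pays for the step.}
We have $\vr_{t+1}=\vr_t-\eta\mA\mK_t\vg_t$, and $\eta\tn{\mA\mK_t\vg_t}^2\le\tn{\mJ_t^T\vg_t}^2$ by~\eqref{eq:secant}. Consequently,
\[
\tn{\vr_t}^2-\tn{\vr_{t+1}}^2
\ge\eta\,\vg_t^T(2\mK_t-\mJ_t\mJ_t^T)\vg_t
\ge\eta\Big(\frac1\kappa-3\epsilon\Big)\tn{\vg_t}^2
\ge\frac{\eta s}{2\kappa}\tn{\vr_t}\tn{\vg_t},
\]
where the last inequality uses $\epsilon\le1/(6\kappa)$ and $\tn{\vg_t}\ge s\tn{\vr_t}$. The left side is at most $2\tn{\vr_t}(\tn{\vr_t}-\tn{\vr_{t+1}})$, so dividing by $\tn{\vr_t}$ yields~\eqref{eq:pay}. If $\vr_t=0$, both sides of~\eqref{eq:pay} vanish. This completes the induction.

\paragraph{Step III: The potential decreases and the iterates converge.}
Write $\ve_{t+1}=(\mI-\eta\mS\mA^T\mA)\ve_t-\eta(\mK_t-\mS)\vg_t$. By~\eqref{eq:nonexp}, \eqref{eq:compare}, \eqref{eq:pay}, and $4\kappa^{3/2}\epsilon\le s$,
\[
\hn{\ve_{t+1}}\le\hn{\ve_t}+\sqrt\kappa\,\epsilon\,\eta\tn{\vg_t}
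\le\hn{\ve_t}+\tn{\vr_t}-\tn{\vr_{t+1}} .
\]
By~\eqref{eq:length}, $\sum_t\tn{\vg_t}$ is finite. Hence $\mC_t$ converges and $\tn{\vr_t}\le\tn{\vg_t}/s\to0$. As $G$ is continuous, $\mA G(\mC_\infty)=\vy$. \qed

\section{Proofs for the random initialization (proof of Theorem~\ref{thm:main})}\label{app:main}

It remains to verify Assumption~\ref{ass} and to bound the initial value of the potential. We use two more standard facts.
\begin{enumerate}
\item[(F3)] Hoeffding's inequalities \cite{Hoe63}, \cite[Thm.~1.3]{Tro12}. An average of $k$ independent $[0,1]$-valued random variables exceeds its mean by more than $t$ with probability at most $e^{-2kt^2}$. An average of $k$ independent, centered, symmetric $n\times n$ random matrices of norm at most $1$ has norm above $t$ with probability at most $2ne^{-kt^2/8}$.
\item[(F4)] The Maurey--Pisier inequality \cite[Thm.~2.2]{Pis86}. If $F$ is a real Lipschitz function of a standard Gaussian vector and $\E F=0$, then $\E e^{F}\le\E\exp\big(\frac{\pi^2}{8}\tn{\nabla F}^2\big)$.
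\end{enumerate}
Below, $\ell>0$ is a parameter, $\mD_0=[\vd_1,\dots,\vd_k]=\relu'(\mU\mZ)$, and $\mJ_0=\mM(\mD_0)$.

\paragraph{Verifying Assumption~\ref{ass}:} Only pre-activations that start near zero can change their sign, and there are few of those.

\begin{lemma}\label{lem:kernel}
Let $0<\epsilon\le1$, $\rho=\epsilon^2/16$, and $k\ge\ell/\rho^2$. With probability at least $1-3ne^{-\ell}$, for every $\omega>0$ Assumption~\ref{ass} holds with $\mC_0=\omega\mZ$ and $R=\rho\omega$.
\end{lemma}

\begin{proof}
Call $(i,j)$ unstable if $|\ip{\vu_i}{\vz_j}|\le\rho\tn{\vu_i}$. For fixed $i$ these events are independent, and each has probability at most $2\rho/\sqrt{2\pi}\le\rho$. Moreover, $\mJ_0\mJ_0^T$ is the average of the independent matrices $\diag(\vd_j)\mU\mU^T\diag(\vd_j)$, which lie between $0$ and $\mI$ and have mean $\mS$. By (F3), except with probability $ne^{-2k\rho^2}+2ne^{-k\rho/8}\le3ne^{-\ell}$, each row $i$ has at most $2\rho k$ unstable pairs and $\op{\mJ_0\mJ_0^T-\mS}\le\sqrt\rho$.

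For $\mC\in\ball_R$, the entry $(\mU\mC)_{ij}$ is within $\rho\omega\tn{\vu_i}$ of $\omega\ip{\vu_i}{\vz_j}$. Unless $(i,j)$ is unstable, it therefore has the same nonzero sign as $\ip{\vu_i}{\vz_j}$. So for $\mC,\mC'\in\ball_R$, the matrix $\mD(\mC,\mC')-\mD_0$ is supported on the unstable pairs, and its entries lie in $[-1,1]$. By~\eqref{eq:M}, $\op{\Jac(\mC,\mC')-\mJ_0}\le\sqrt{2\rho}$. As $\Jac(\mC,\mC')$ and $\mJ_0$ have norm at most $1$,
\[
\op{\Jac(\mC,\mC')\Jac(\mC,\mC)^T-\mS}\le2\sqrt{2\rho}+\sqrt\rho\le4\sqrt\rho=\epsilon.\qedhere
\]
\end{proof}

\paragraph{Bound on the initial output:} A Euclidean bound combined with~\eqref{eq:compare} would lose a factor $\sqrt\kappa$, so we estimate the smoothness norm directly.

\begin{lemma}\label{lem:init}
If $k\ge2\kappa\ell$, then $\hn{G(\mZ)}\le4\sqrt{n\ell}$ with probability at least $1-2ne^{-\ell}$.
\end{lemma}

\begin{proof}
Fix $i$ and a sign, and let $F(\mZ)=\pm\sqrt\ell\,\ip{\vw_i}{G(\mZ)}/\sigma_i$. This function is Lipschitz, and $\E F=0$ because $\sum_jv_j=0$. Almost surely $\tn{\nabla F}^2=\frac\ell k\sum_jX_j$, where the variables $X_j=\tn{\mU^T\diag(\vd_j)\vw_i}^2/\sigma_i^2$ are iid, lie in $[0,\kappa]$, and have mean $\vw_i^T\mS\vw_i/\sigma_i^2=1$. By (F4), $\pi^2/8\le3/2$, and the inequality $e^x\le1+2x$ on $[0,1]$,
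\[
\E e^F\le\Big(\E\exp\frac{3\ell X_1}{2k}\Big)^k\le\Big(1+\frac{3\ell}{k}\Big)^k\le e^{3\ell}.
\]
Markov's inequality gives $\PR[F>4\ell]\le e^{-\ell}$. By a union bound over $i$ and the sign, except with probability $2ne^{-\ell}$ we have $|\ip{\vw_i}{G(\mZ)}|/\sigma_i\le4\sqrt\ell$ for all $i$. Summing the squares proves the claim.
\end{proof}

\paragraph{Concluding the proof of Theorem~\ref{thm:main}:}
If $\vx^\ast=0$, all iterates are zero. Otherwise $\omega>0$ almost surely. Choose
\[
\ell=\frac2{\xi^2},\qquad
s=\theta\sqrt{\frac nm},\qquad
\epsilon=\frac{\theta}{6\kappa^{3/2}},\qquad
\rho=\frac{\epsilon^2}{16}=\frac{\theta^2}{576\,\kappa^3}.
\]
Since $(80\cdot576)^2\le2^{31}$, condition~\eqref{eq:width} gives
\begin{equation}\label{eq:k}
\sqrt k\ge\frac{80\,\kappa\sqrt m}{\theta\rho\,\xi},
\end{equation}
and in particular $k\ge\max(\ell/\rho^2,2\kappa\ell)$. We work on the intersection of the following events.
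\begin{enumerate}
\item[(i)] The conclusions of Lemmas~\ref{lem:kernel} and~\ref{lem:init} hold. As $\ell\ge4\log(2n/\delta)$, this fails with probability at most $5ne^{-\ell}\le\delta/2$.
\item[(ii)] The conclusion of Theorem~\ref{thm:null} holds, $\tn{\vy}\le3\tn{\vx^\ast}$, and $\tn{\mA G(\mZ)}\le3\tn{G(\mZ)}$. By (F1) and the independence of $\mA$ and $\mZ$, this fails with probability at most $4e^{-2m}$.
\item[(iii)] The singular values of $\mA$ are at least $s$. Apply (F2) to $\sqrt m\mA$. If $m\le n/2$, then $d>n/2\ge m$, and $t=e^{-2}$ bounds the failure probability by $e^{-2m}$, since $2e^3\le41$. Otherwise $t=\delta/2$ bounds it by $\delta/2$, since $d\ge1$ and $2e\le6$.
\end{enumerate}
The intersection has probability at least $1-\delta-5e^{-2m}$. On it, the identity $G(\mC_0)=\omega G(\mZ)$, the choice $\omega=\xi\tn{\vy}/(2\sqrt n)$, and~\eqref{eq:compare} give
\[
\hn{G(\mC_0)}\le4\omega\sqrt{n\ell}\le3\tn{\vy},
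\qquad
\tn{\vr_0}\le\tn{\vy}+3\tn{G(\mC_0)}\le10\tn{\vy}.
\]
By~\eqref{eq:k} we obtain $4\kappa\tn{\vr_0}/(s\sqrt k)\le\rho\omega=R$. Also $\theta\le\min(1,s)$, so Theorem~\ref{thm:dyn} applies. The iterates therefore converge, $\mA\ve_\infty=0$, and
\[
\hn{\ve_\infty}\le\hn{\ve_0}+\tn{\vr_0}\le\hn{\vx^\ast}+13\tn{\vy}\le40\hn{\vx^\ast}.
\]
Theorem~\ref{thm:null} with $\vh=\ve_\infty$ now gives $\tn{\ve_\infty}^2\le1600\,c_0\,\tau\hn{\vx^\ast}^2$, which is~\eqref{eq:main}. \qed

\end{document}
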